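# Model selection in linear contextual bandits when a fixed arm is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that select between a multi-armed bandit and a $d$-dimensional linear contextual bandit promise dimension-free regret when the contexts do not affect the rewards. We ask whether this promise extends to instances where the contexts affect the rewards but not the best action. At the optimal rates, it does not. With two arms and i.i.d. contexts, the regret on such instances and the worst-case linear regret can be forced to have product $\widetilde\Omega(d^{3/4}T)$. This excludes the pair $(\sqrt T,\sqrt{dT})$, even under arm-averaged feature diversity. For general contexts it excludes the pair $(T^{1-\alpha},d^\alpha T^{1-\alpha})$ for every $\alpha>(\sqrt{73}-5)/8\approx0.443$. We also show that $\alpha=1/3$ is attainable without any diversity condition, with the $T^{2/3}$ bound against the best fixed arm holding on every instance. This strengthens the universal guarantee of Muthukumar and Krishnamurthy, which has $\alpha=1/6$ and whose dimension-free bound requires context-free rewards.

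## 1 Introduction

In a contextual bandit (CB), a learner sees side information before choosing one of $K$ arms. A linear model with $d$ features costs about $\sqrt{dT}$ regret over $T$ rounds. A multi-armed bandit (MAB) algorithm ignores the features and pays about $\sqrt T$, but competes only with fixed arms. Model selection seeks both guarantees from one algorithm. We treat $K$ as a constant throughout.

Muthukumar and Krishnamurthy [18] pose two objectives for this problem. The first asks for the rates $(\sqrt T,\sqrt{dT})$. The second asks for $(T^{1-\alpha},d^\alpha T^{1-\alpha})$ for some $\alpha>0$. As in [6, 8], the smaller rate is required when the linear parameter is zero.

An MAB algorithm is the right choice in many more situations than that. A patient's covariates may strongly affect the outcome of a treatment while never making it better than standard care. We call an instance *policy-simple* if one arm is optimal for almost every context. On these instances an MAB algorithm has regret $\widetilde O(\sqrt T)$ against the optimal policy. This suggests the following versions of the two objectives.

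> **Objective 1′.** Obtain regret $\widetilde O(\sqrt T)$ on policy-simple instances and $\widetilde O(\sqrt{dT})$ on all linear instances.

> **Objective 2′.** For some $\alpha\in(0,1/2]$, obtain regret $\widetilde O(T^{1-\alpha})$ on policy-simple instances and $\widetilde O(d^\alpha T^{1-\alpha})$ on all linear instances.

The formulation for nested policy classes in [9, Open Problem 1] goes further, and asks for the smaller rate against the best fixed arm on *every* instance. Our lower bound applies to the weaker of these two requirements, and our algorithm meets the stronger one.

### 1.1 Our contributions

- **Objective 1′ is impossible** (Theorem 1). An algorithm with linear regret $\widetilde O(\sqrt{dT})$ must pay $\widetilde\Omega(d^{1/4}\sqrt T)$ on a policy-simple instance once $T$ is a large enough polynomial in $d$. The example has two arms, realizable rewards, Gaussian noise and a known i.i.d. context distribution. It can be made well-conditioned.
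- **Objective 2′ is attainable with $\alpha=1/3$** (Theorem 2), for every unknown sub-Gaussian context distribution. These are the rates of ModCB [8], without its eigenvalue condition and without requiring a zero parameter.

The two objectives therefore have different answers, and the supremum $\alpha^*$ of attainable exponents satisfies
$$\frac13\le\alpha^*\le\frac{\sqrt{73}-5}{8}.$$
We do not determine $\alpha^*$. Our lower bound also makes no claim about the original objectives, in which only the zero parameter counts as simple.

### 1.2 Related work

**Corralling approaches.** Master algorithms that combine base learners [1, 16, 19] make the product of the two regrets $\widetilde O(dT)$. This gives no positive exponent in Objective 2′, since the linear guarantee becomes vacuous at $d=T^{1-\alpha}$.

**Statistical approaches.** OSOM [6], ModCB [8] and the algorithms of [18] use misspecification tests whose null hypothesis is context-free rewards. Our algorithm estimates the optimal policy value, whose usefulness for model selection was observed in [9, 14]. Kong, Valiant and Brunskill [11] estimate this value from a sublinear number of rewards for Gaussian contexts. Lee et al. [13] allow well-conditioned non-Gaussian contexts with known moments, at a cost exponential in the inverse accuracy. We need polynomial dependence, so we prove the required estimation bound directly. It follows the polynomial approximation method of [5, 13, 15] and uses a Poisson product estimator as in [3].

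**Lower bounds.** Our example follows the familiar pattern of a safe arm and a costly informative arm [12, 16, 21]. The lower bound of Zhu and Nowak [21] for linear bandits uses a number of arms that grows with $d$. Marinov and Zimmert [16] use a constant number of arms. Their examples need either adaptively chosen contexts or a class of complexity $\log k$ whose linear dimension is $k$. Neither paper excludes Objective 1′.

One ingredient of our proof is that detecting a dense signal of size $\epsilon$ takes about $\sqrt d/\epsilon^2$ samples. This is classical [10], and an adaptive-sampling version appears in [11]. Alone, it yields a regret product of only $\sqrt d\,T$, which is compatible with Objective 1′. The new ingredient is a construction that makes each sample cost much more than $\epsilon$.

## 2 Setup

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|v\|_M^2=v^\top Mv$ and $L=\lceil\log_2T\rceil+16$. The positive constants $c,C$ depend only on $K$ and may change between lines. The symbols $\widetilde O$ and $\widetilde\Omega$ also hide powers of $L$.

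### 2.1 The bandit-vs-contextual bandit problem

We use the model of [18]. At round $t$ the learner sees $X_t=(x_{1,t},\dots,x_{K,t})$, chooses an arm $A_t$, and observes $G_{A_t,t}$, where
$$G_{i,t}=\mu_i+\langle x_{i,t},\theta^*\rangle+W_{i,t}.$$
An *instance* must satisfy the following conditions.

- The parameters obey $|\mu_i|\le1$ and $\|\theta^*\|\le1$.
- The $X_t$ are i.i.d., and $\mathbb E\exp\langle v,x_{i,t}\rangle\le\exp(\|v\|^2/2)$ for all $v\in\mathbb R^d$. In particular, contexts are centered.
- The noise variables are i.i.d., centered, $1$-sub-Gaussian and independent of the contexts.

Let $\mu^*=\max_i\mu_i$ and $V^*=\mathbb E\max_i(\mu_i+\langle x_{i,t},\theta^*\rangle)$. The expected regrets against the best fixed arm and the optimal policy are
$$R_T^S=T\mu^*-\mathbb E\sum_tG_{A_t,t},\qquad R_T^C=TV^*-\mathbb E\sum_tG_{A_t,t}.$$
With the *value gap* $\mathcal G=V^*-\mu^*\in[0,C]$, we have
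$$R_T^C=R_T^S+T\mathcal G.\tag{1}$$
An instance is policy-simple exactly when $\mathcal G=0$, and then the two regrets coincide. Algorithms may be randomized and may know $d$ and $T$.

### 2.2 Prior algorithms and the square-loss gap

The algorithms of [8, 18] begin with an MAB algorithm and estimate the square-loss gap $(\theta^*)^\top\Sigma\theta^*$, where $\Sigma=K^{-1}\sum_i\operatorname{Cov}(x_{i,t})$. They switch permanently to a linear CB algorithm when the estimate is significantly positive. The condition $\Sigma\succeq\gamma I$ is called *arm-averaged diversity*.

The square-loss gap can be of constant order on a policy-simple instance. The test then triggers a switch, after which the guarantee depends on $d$. Objectives 1′ and 2′ require deciding whether the contexts are worth acting on, and this is the decision we study.

## 3 Main results

### 3.1 A lower bound with two arms

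We first describe the example informally. Arm 1 always has mean zero. The context of arm 2 contains a list of $L$ random indices from $[m]$, where $m\approx d/2$, and an independent sign vector $z\in\{\pm1\}^m$. An unknown subset of about $m/L$ indices are *traps*. The mean reward of arm 2 is
$$-\Delta\cdot(\text{number of traps in the list})+\langle z,w\rangle.$$

If $w=0$, arm 1 is always optimal. Suppose instead that $\|w\|\approx\epsilon\ll\Delta$. A constant fraction of lists contain no trap, so $\mathcal G\approx\epsilon$. To have linear regret well below $\epsilon T$, the learner must distinguish these cases. That takes about $\sqrt d/\epsilon^2$ pulls of arm 2.

When $w=0$, pulls on trap-free lists cost nothing. To recognize such a list, however, the learner must know that all $L$ of its indices are safe. Until it has cleared half of $[m]$, this happens with probability at most $2^{-L}\ll1/T$ per round. It must therefore either pay about $d/\Delta$ to locate the traps, or pay about $\Delta$ for each test pull. Ignoring logarithms, its regret is at least
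$$\min\Big\{\frac d\Delta,\ \frac{\Delta\sqrt d}{\epsilon^2}\Big\},$$
which equals $d^{3/4}/\epsilon$ at $\Delta=d^{1/4}\epsilon$. The theorem shows that no adaptive strategy avoids this cost.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $K=2$, $d\ge4L$ and*
$$\sqrt{dT}\le B\le\frac{cT}{d^{3/4}\sqrt L}.$$
*There is a context distribution $\mathcal D$ such that, if an algorithm has $R_T^C\le B$ on all instances with contexts from $\mathcal D$ and standard Gaussian noise, then on some such instance that is policy-simple,*
$$R_T^S\ge\frac{c\,d^{3/4}T}{L^2B}.$$
*If also $B\le cT/d^{9/4}$, then $\mathcal D$ can be chosen with $\Sigma\succeq I/64$.*

**Corollary 1.** *Objective 1′ is unattainable, even under arm-averaged diversity with $\gamma=1/64$. Objective 2′ is unattainable for $\alpha>(\sqrt{73}-5)/8$.*

Both statements are proved in Appendix A. They also exclude high-probability versions of these rates with polylogarithmic dependence on the failure probability $\delta$, as one sees by taking $\delta=T^{-2}$.

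### 3.2 Universal model selection on every instance

Identity (1) shows that a linear CB algorithm has $R_T^S\le0$ once $T\mathcal G$ exceeds its own regret. An MAB algorithm has $R_T^C\le\widetilde O(\sqrt T)+T\mathcal G$. It is therefore enough to estimate $\mathcal G$ to accuracy $\epsilon\approx(d/T)^{1/3}$, provided that doing so costs only $\widetilde O(T^{2/3})$ against the best fixed arm.

Our estimator needs $\widetilde O(d/\epsilon^2)$ unlabeled contexts and $n=\widetilde O(\sqrt d/\epsilon^3)$ rewards. The contexts can be collected while running UCB. Uniform exploration would be too expensive for the rewards, so we collect them from the surviving arms of a phased elimination algorithm, called Elim. This reduces their cost from $n$ to $\widetilde O(\min\{n,\sqrt{dn}\})$.

Set $D=d+K$ and
$$\epsilon=(D/T)^{1/3},\qquad N=\Big\lceil\frac{C_0L^3D}{\epsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{C_0L^2\sqrt D}{\epsilon^3}\Big\rceil,\qquad n'=\Big\lceil\frac{8L}{\epsilon^2}\Big\rceil.$$
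Elim, the estimator and the constants $C_0,C_1$ are specified in Appendices B and C.

> **Algorithm 1.** If $D\le T^{1/3}$, run Elim throughout. Otherwise, if $N+3n+Kn'>T/2$, run UCB throughout. Otherwise:
>
> 1. Run UCB for $N$ rounds and store the contexts.
> 2. Pull each arm $n'$ times. Let $\widehat\mu$ be the largest sample mean.
> 3. With $\ell=\lceil\log_2n\rceil$, run Elim through the first $n$ rounds of phase $\ell$. Compute a value estimate $\widehat V$ from these $n$ rounds and the stored contexts.
> 4. If $\widehat V-\widehat\mu>(C_1+3)\epsilon$, run a fresh copy of Elim for the remaining rounds. Otherwise run a fresh copy of UCB.

**Theorem 2.** *On every instance, Algorithm 1 satisfies*
$$R_T^S=\widetilde O(T^{2/3})\qquad\text{and}\qquad R_T^C=\widetilde O(d^{1/3}T^{2/3}).$$

The proof is in Appendix B. The guarantee is statistical: the estimator searches over polynomials and is not computationally efficient. Table 1 compares the results.

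| Result | Exponent $\alpha$ | Bound on $R_T^S$ applies to | Diversity assumed |
|---|---|---|---|
| OSOM [6] | $1/2$ | $\theta^*=0$ | every arm |
| ModCB [8] | $1/3$ | $\theta^*=0$ | arm-averaged |
| ModCB.U [18] | $1/6$ | $\theta^*=0$ | none |
| **Theorem 2** | $1/3$ | all instances | none |
| **Corollary 1** | $1/2$ impossible | policy-simple instances | arm-averaged |
| **Corollary 1** | above $(\sqrt{73}-5)/8$ impossible | policy-simple instances | none |

*Table 1: Guarantees of the form $(T^{1-\alpha},d^\alpha T^{1-\alpha})$.*

## 4 Discussion and future work

Dimension-free regret on policy-simple instances is compatible with learning the linear model whenever $d$ is polylogarithmically smaller than $T$. It is not compatible with attaining both minimax rates. The obstruction is that a learner may be unable to find its cheap experiments without first learning a constant fraction of the parameter.

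Two quantitative gaps remain. The exponent $\alpha^*$ lies between $1/3$ and about $0.443$. For long horizons, the optimal regret product lies between $d^{3/4}T$ and the corralling bound $dT$, up to logarithms. Step 3 of Algorithm 1 would cost $\widetilde O(d^{3/4}/\epsilon)$, the quantity in our lower bound, if $\widetilde O(\sqrt d/\epsilon^2)$ rewards sufficed for its estimate. We have not proved such a bound for arbitrary contexts. We also do not know whether a polynomial-time algorithm can attain Objective 2′.

## References

1. A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
2. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
3. A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.
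4. R. P. Boas. *Entire Functions*. Academic Press, 1954.
5. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics, 2011.
6. N. Chatterji, V. Muthukumar, P. Bartlett. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. AISTATS, 2020.
7. W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
8. D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
9. D. Foster, A. Krishnamurthy, H. Luo. Open problem: Model selection for contextual bandits. COLT, 2020.
10. Yu. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electronic Journal of Statistics, 2010.
11. W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
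12. T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
13. J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
14. J. Lee, A. Pacchiano, V. Muthukumar, W. Kong, E. Brunskill. Online model selection for reinforcement learning with function approximation. AISTATS, 2021.
15. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
16. T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
17. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
18. V. Muthukumar, A. Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. arXiv:2111.04688.
19. A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
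20. J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
21. Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## A Proof of Theorem 1

We give the construction and state three lemmas. We then derive the theorem and its corollary, and finally prove the lemmas. Constants are not optimized.

**The construction.** Let $m=\lfloor(d-1)/2\rfloor$, so that $m\ge d/4\ge L\ge16$. We take $d=2m+1$. For even $d$, append an independent random sign with coefficient zero, which changes nothing below. Set
$$\epsilon=2^{28}B/T,\qquad\Delta=m^{1/4}\epsilon.$$
Let $q=0$ for the first claim of the theorem and $q=1/2$ for the claim about diversity. For small enough $c$, the hypotheses give
$$\Delta^2Lm\le\frac1{16},\qquad\text{and}\qquad\Delta\le\frac1{8m^2}\ \text{ if }q=\tfrac12.\tag{2}$$

In each round draw $a_t=(u_t,z_t,b_t)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ as follows.

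- The flag $b_t$ is Bernoulli$(q)$.
- If $b_t=0$, then $u_t=L^{-1/2}\sum_{l=1}^Le_{J_{t,l}}$, where the $J_{t,l}$ are independent and uniform on $[m]$.
- If $b_t=1$, then $u_t$ is uniform on $\{\pm1\}^m$. These rounds serve only to supply diversity.
- The vector $z_t$ is uniform on $\{\pm1\}^m$, independently of $(u_t,b_t)$.

The contexts are $x_{1,t}=0$ and $x_{2,t}=(a_t-\mathbb Ea_t)/2$. For a trap vector $\tau\in\{0,1\}^m$ and a signal $w\in\mathbb R^m$, put
$$\vartheta=(-\Delta\sqrt L\,\tau,\ w,\ -1/4),\qquad\theta^*=2\vartheta,\qquad\mu_1=0,\qquad\mu_2=\langle\mathbb Ea_t,\vartheta\rangle.$$
Arm 1 has mean zero, and arm 2 has conditional mean
$$f_t=\langle a_t,\vartheta\rangle=h_t+\langle z_t,w\rangle-b_t/4,\qquad h_t:=-\Delta\sqrt L\,\langle u_t,\tau\rangle.$$

**Lemma 1.** *Every $(\tau,w)$ with $\|w\|\le1/4$ defines an instance. If $q=1/2$, then $\Sigma\succeq I/64$. If $w=0$, then $f_t\le0$ and $h_t^2\le\Delta L|f_t|$, and moreover $f_t\le-1/8$ whenever $b_t=1$.*

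Fix an algorithm. Let the $\tau_j$ be independent Bernoulli$(1/L)$ variables. Let $\mathbb P_0$ be the resulting law when $w=0$, and let $\mathbb P_1$ be the law when $w\sim\mathcal N(0,\epsilon^2I/m)$ independently of $\tau$.

Let $\mathcal H_t$ consist of the algorithm's random seed and all contexts, actions and observed rewards through round $t$. Define
$$I_t=\mathbf 1\{A_t=2\},\qquad N_2=\sum_tI_t,\qquad\rho=\mathbb E_0\sum_tI_t|f_t|.$$
By Lemma 1, $\rho$ is an average of $R_T^S$ over policy-simple instances.

**Lemma 2 (pulls are expensive).** *For every integer $n\ge1$,*
$$\mathbb P_0(N_2\ge n)\le\frac{8\Delta L^2\rho}{m}+\frac{2L\rho}{\Delta n}+T2^{-L}.$$

**Lemma 3 (few pulls do not reveal the signal).** *For $n=\lceil\sqrt{m/L}/(20\epsilon^2)\rceil$,*
$$\mathbb P_1(N_2\ge n)\le\mathbb P_0(N_2\ge n)+0.1.$$

**Proof of Theorem 1.** Suppose, for a contradiction, that $\rho\le m^{3/4}/(180L^2\epsilon)$. Take $n$ from Lemma 3. The first two terms in Lemma 2 sum to at most
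$$(8L^2+40L^{3/2})\frac{\rho\epsilon}{m^{3/4}}\le\frac{18L^2\rho\epsilon}{m^{3/4}}\le0.1.$$
Since $T2^{-L}\le2^{-16}$, we obtain $\mathbb P_1(N_2\ge n)\le0.21$.

Call $(\tau,w)$ *typical* if $\sum_j\tau_j\le8m/L$ and $\epsilon/4\le\|w\|\le2\epsilon$. The first condition fails with probability at most $1/8$, by Markov's inequality. The variable $\|w\|^2/\epsilon^2$ has mean $1$ and variance $2/m\le1/8$, so the second fails with probability at most $1/7$, by Chebyshev's inequality. Typical parameters define instances, because (2) gives $\epsilon\le1/64$.

Fix typical parameters. We have $b_t=0$ with probability at least $1/2$. Given this, $h_t=0$ with probability at least $(1-8/L)^L\ge2^{-16}$. Symmetry, the bound $\mathbb E\langle z_t,w\rangle^4\le3\|w\|^4$ and the Paley–Zygmund inequality give
$$\mathbb P\big(\langle z_t,w\rangle\ge\|w\|/2\big)\ge3/32.$$
Thus the independent events $\{f_t\ge\epsilon/8\}$ each have probability at least $p=2^{-21}$.

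Since $B\ge\sqrt{dT}$, we have $1\le n\le\sqrt m/\epsilon^2\le2^{-56}T$. By Chebyshev's inequality, at least $pT/2$ of these events occur except with probability $4/(pT)\le0.1$. Also $n\le pT/4$.

Combining these bounds, the following holds with $\mathbb P_1$-probability at least $1-0.21-\frac18-\frac17-0.1>0.4$: the parameters are typical, and the algorithm plays arm 1 in at least $pT/4$ rounds with $f_t\ge\epsilon/8$. Instantaneous regret against the optimal policy is nonnegative. Hence
$$B\ge\mathbb E_1\big[\mathbf 1\{\text{typical}\}\,R_T^C(\tau,w)\big]\ge0.4\cdot\frac{pT}4\cdot\frac\epsilon8=1.6B,$$
a contradiction.

Therefore $\rho>m^{3/4}/(180L^2\epsilon)\ge c\,d^{3/4}T/(L^2B)$. Some instance $(\tau,0)$ has regret at least this average. ∎

**Proof of Corollary 1.** Suppose the exponent $\alpha\in(0,1/2]$ is attained. Fix $\eta>1+3/(4\alpha)$, let $T=\lceil d^\eta\rceil$, and let $d\to\infty$. The bound $B=CL^Cd^\alpha T^{1-\alpha}$ eventually lies in the range of Theorem 1. Thus $T^{1-\alpha}=\widetilde\Omega(d^{3/4-\alpha}T^\alpha)$, which implies
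$$\eta(1-2\alpha)\ge3/4-\alpha.$$
Letting $\eta$ decrease to $1+3/(4\alpha)$ gives $4\alpha^2+5\alpha-3\le0$, that is, $\alpha\le(\sqrt{73}-5)/8$.

For $\alpha=1/2$ and $\eta=6$, the diversity version of Theorem 1 applies, and the displayed inequality is false. ∎

**Proof of Lemma 1.** Let $v=(v_1,v_2,v_3)$. Given $b_t$, Hoeffding's lemma shows that $\langle a_t,v\rangle$ is sub-Gaussian about its conditional mean, with variance proxy $\|v_1\|^2+\|v_2\|^2$.

The two conditional means of $a_t$ are $(\sqrt L\,\mathbf 1/m,0,0)$ and $(0,0,1)$. They have norm at most $1$ and are at distance at most $\sqrt2$. Applying Hoeffding's lemma again, to $b_t$, gives total variance proxy at most $\frac32\|v\|^2$. So $x_{2,t}$ is $1$-sub-Gaussian.

By (2), $\|\vartheta\|^2\le3/16$. This gives $\|\theta^*\|\le1$ and $|\mu_2|\le1$.

Now let $q=1/2$, and put $s=\sqrt L\langle\mathbf 1,v_1\rangle/m$, so that $|s|\le\|v_1\|$. The law of total variance and the inequality $(v_3-s)^2\ge v_3^2/2-s^2$ give
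$$\operatorname{Var}\langle a_t,v\rangle\ge\tfrac12\|v_1\|^2+\|v_2\|^2+\tfrac14(v_3-s)^2\ge\tfrac18\|v\|^2.$$
Since $\Sigma=\operatorname{Cov}(a_t)/8$, we get $\Sigma\succeq I/64$.

Finally, let $w=0$. If $b_t=0$, then $f_t=h_t=-\Delta\sum_l\tau_{J_{t,l}}\in[-\Delta L,0]$. If $b_t=1$, then $|h_t|\le\Delta\sqrt Lm\le1/8$ by (2). In that case $f_t\le-1/8$, and $h_t^2\le\Delta^2Lm^2\le\Delta L/8\le\Delta L|f_t|$. ∎

**Proof of Lemma 2.** All probabilities are under $\mathbb P_0$. There are three steps.

*1. Information about the traps costs regret.* Let $P_\tau$ be the law of $\mathcal H_T$ given $\tau$. Mutual information is at most the average divergence to any fixed reference law, and we use the law with no traps. The chain rule for Gaussian rewards and Lemma 1 give
$$I(\tau;\mathcal H_T)\le\mathbb E_\tau\,\mathrm{KL}(P_\tau\|P_{\tau=0})=\tfrac12\mathbb E\sum_tI_th_t^2\le\tfrac12\Delta L\rho.$$

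*2. Few indices are cleared.* Put $p_{j,t}=\mathbb P(\tau_j=1\mid\mathcal H_t)$. Call $j$ *cleared* at time $t$ if $p_{j,t}\le1/(2L)$. Let
$$Y_t=\sum_j\mathrm{kl}(p_{j,t},1/L),$$
where $\mathrm{kl}$ is the Bernoulli divergence. By convexity, $Y_t$ is a nonnegative submartingale. Since the $\tau_j$ are independent,
$$\mathbb EY_T=\sum_jI(\tau_j;\mathcal H_T)\le I(\tau;\mathcal H_T).$$
For $x\le y$ we have $\mathrm{kl}(x,y)\ge(y-x)^2/(2y)$. Each cleared index therefore contributes at least $1/(8L)$ to $Y_t$. Doob's maximal inequality gives
$$\mathbb P(\text{at some time more than }m/2\text{ indices are cleared})\le\frac{16L}{m}\mathbb EY_T\le\frac{8\Delta L^2\rho}{m}.\tag{3}$$

*3. Every round is costly.* Call round $t$ *costly* if $b_t=1$, or if some $J_{t,l}$ is not cleared at time $t-1$. The vector $a_t$ is independent of $(\tau,\mathcal H_{t-1})$. If at most $m/2$ indices are cleared, round $t$ fails to be costly with conditional probability at most $2^{-L}$. Thus all rounds are costly, except on the event in (3) and an event of probability at most $T2^{-L}$.

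On a costly round, $\mathbb E[\,|f_t|\mid\mathcal H_{t-1},a_t]\ge\Delta/(2L)$. Both $I_t$ and costliness are determined by $(\mathcal H_{t-1},a_t)$. The expected number of costly rounds with $I_t=1$ is therefore at most $2L\rho/\Delta$. Markov's inequality completes the proof. ∎

**Proof of Lemma 3.** Modify the algorithm to play only arm 1 after its $n$th pull of arm 2. This preserves the probability of $\{N_2\ge n\}$ under both laws. We bound the divergence $\mathrm{KL}$ of the $\mathbb P_1$-law of $(\tau,\mathcal H_T)$ from its $\mathbb P_0$-law.

Under $\mathbb P_1$, the posterior of $w$ given $(\tau,\mathcal H_t)$ is $\mathcal N(\widehat w_t,\Gamma_t)$, with $\widehat w_0=0$ and $\Gamma_t\preceq\epsilon^2I/m$. When arm 2 is pulled, the residual $G_{2,t}-h_t+b_t/4$ has conditional law
$$\mathcal N(\langle z_t,\widehat w_{t-1}\rangle,\,1+v_t),\qquad v_t=z_t^\top\Gamma_{t-1}z_t\le\epsilon^2.$$
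Under $\mathbb P_0$ its law is $\mathcal N(0,1)$. All other conditional laws agree. Using $v-\log(1+v)\le v^2/2$, we get
$$\mathrm{KL}\le\tfrac12\mathbb E_1\sum_tI_t\langle z_t,\widehat w_{t-1}\rangle^2+n\epsilon^4/4.\tag{4}$$

The posterior mean is a martingale, and the Gaussian update formula gives
$$\mathbb E_1\|\widehat w_T\|^2=\mathbb E_1\sum_tI_t\frac{\|\Gamma_{t-1}z_t\|^2}{1+v_t}\le\frac{n\epsilon^4}m.$$

The algorithm chooses $I_t$ after seeing $z_t$, so we control the sum in (4) with a tail bound. For fixed $y$, Hoeffding's inequality gives
$$\mathbb E\big(\langle z_t,y\rangle^2-2L\|y\|^2\big)_+\le\|y\|^2\int_{2L}^\infty2e^{-s/2}\,ds\le\|y\|^2/T.$$
Moreover, $\widehat w_{t-1}=\mathbb E_1[\widehat w_T\mid\tau,\mathcal H_{t-1},a_t]$, and $I_t$ is determined by the conditioning variables. Jensen's inequality and $\sum_tI_t\le n$ now yield
$$\mathbb E_1\sum_tI_t\langle z_t,\widehat w_{t-1}\rangle^2\le\mathbb E_1\sum_t\Big(2LI_t+\frac1T\Big)\|\widehat w_{t-1}\|^2\le(2Ln+1)\,\mathbb E_1\|\widehat w_T\|^2.$$

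Since $n\le\sqrt{m/L}/(10\epsilon^2)$, inequality (4) gives
$$\mathrm{KL}\le\frac{3Ln^2\epsilon^4}{2m}+\frac{n\epsilon^4}4\le0.015+\frac{\Delta^2}{40}<0.02.$$
By Pinsker's inequality, the total variation distance is at most $0.1$. ∎

## B Proof of Theorem 2

Write $\phi_i=(e_i,x_i)\in\mathbb R^D$ and $\beta=(\mu_1,\dots,\mu_K,\theta^*)$. Arm $i$ has conditional mean $\langle\phi_i,\beta\rangle$, and $\|\beta\|^2\le K+1$.

A *menu* $M$ assigns a nonempty set $M(X)\subseteq[K]$ to each context. To *play* $M$ is to choose uniformly from $M(X_t)$. Define
$$V_M(b)=\mathbb E\max_{i\in M(X)}\langle\phi_i,b\rangle.$$

**The algorithm Elim.** This is a phased elimination scheme in the style of [2, 7]. Phase $\ell=1,2,\dots$ plays a menu $M_\ell$ for $2^\ell$ rounds, starting with $M_1\equiv[K]$. From the played features $\phi$ and rewards $y$ of that phase alone, compute
$$U_\ell=I+\sum\phi\phi^\top,\qquad\widehat\beta_\ell=U_\ell^{-1}\sum\phi y.$$
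Let $\kappa=\sqrt{K+1}+4\sqrt L$ and $\omega_\ell(X)=\kappa\max_{i\in M_\ell(X)}\|\phi_i\|_{U_\ell^{-1}}$. The next menu is
$$M_{\ell+1}(X)=\Big\{i\in M_\ell(X):\langle\phi_i,\widehat\beta_\ell\rangle\ge\max_{j\in M_\ell(X)}\langle\phi_j,\widehat\beta_\ell\rangle-2\omega_\ell(X)\Big\}.$$

The following lemmas are proved in Appendix C.

**Lemma 4.** *For $t\le T$, Elim has $R_t^C\le C\min\{t,\sqrt{LDt}\}$. Every phase $\ell$ begun by round $T$ satisfies $\mathbb E[V^*-V_{M_\ell}(\beta)]\le CT^{-3}$.*

**Lemma 5.** *There are constants $C_0,C_1$ such that the following holds for $D\le T$, $\epsilon\in[1/T,1]$ and any known menu $M$. From $\lceil C_0L^3D/\epsilon^2\rceil$ unlabeled contexts and $\lceil C_0L^2\sqrt D/\epsilon^3\rceil$ further rounds of playing $M$, one can estimate $V_M(\beta)$ within $C_1\epsilon$ with probability at least $1-T^{-2}$.*

The constant $C_0$ may be enlarged freely, since surplus data can be discarded.

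**Proof of Theorem 2.** UCB ignores contexts, so it faces an ordinary bandit with means $\mu_i$ and $\sqrt2$-sub-Gaussian rewards. Its expected regret against the best fixed arm is at most $C\sqrt{LT}$. Also, any round contributes at most $C$ to either regret, conditionally on the past.

*The boundary cases.* If $D\le T^{1/3}$, Lemma 4 gives $R_T^S\le R_T^C=\widetilde O(T^{2/3})$.

Otherwise $3n+Kn'=\widetilde O(T^{5/6})$, which is at most $T/4$ once $T$ exceeds a constant. If the algorithm runs UCB throughout, it follows that $N>T/4$. Then $R_T^S=\widetilde O(\sqrt T)$ and $R_T^C\le CN=\widetilde O(\epsilon T)$. Since $\epsilon T=D^{1/3}T^{2/3}$, this is the required bound.

In the remaining case $N\le T/2$, so $C_0L^3\epsilon\le1/2$. In particular $D\le T$.

*Steps 1–3.* Step 1 contributes $\widetilde O(\sqrt T)$ to $R_T^S$ and at most $CN=\widetilde O(\epsilon T)$ to $R_T^C$. Step 2 contributes $\widetilde O(T^{2/3})$ to each.

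Step 3 lasts at most $3n=\widetilde O(T/\sqrt D)$ rounds. By Lemma 4, it contributes to each regret at most
$$\widetilde O\big(\min\{T/\sqrt D,\ D^{1/4}\sqrt T\}\big)\le\widetilde O\big((T/\sqrt D)^{1/3}(D^{1/4}\sqrt T)^{2/3}\big)=\widetilde O(T^{2/3}).$$

*Step 4.* The stored contexts are independent of $M_\ell$, so Lemma 5 applies conditionally on that menu. Lemma 4 and Markov's inequality give $0\le V^*-V_{M_\ell}(\beta)\le\epsilon$ except with probability $CT^{-2}$. A sub-Gaussian tail bound gives $|\widehat\mu-\mu^*|\le\epsilon$ with the same exception. Thus, with probability at least $1-CT^{-2}$,
$$|\widehat V-\widehat\mu-\mathcal G|\le(C_1+2)\epsilon.$$
The failure event contributes $O(1)$ to each regret. On its complement there are two possibilities.

- If Elim is chosen, then $\mathcal G>\epsilon$. The remaining rounds, of which there are at least $T/2$, add at most $C\sqrt{LDT}=\widetilde O(\epsilon T)$ to $R_T^C$. By (1), they add to $R_T^S$ at most
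$$C\sqrt{LDT}-\epsilon T/2=\epsilon T\big(C\sqrt{L\epsilon}-1/2\big).$$
This is nonpositive for large enough $C_0$.
- If UCB is chosen, then $\mathcal G\le(2C_1+5)\epsilon$. The remaining rounds add $\widetilde O(\sqrt T)$ to $R_T^S$ and $\widetilde O(\sqrt T)+C\epsilon T$ to $R_T^C$.

Summing the contributions proves the theorem. ∎

## C Technical lemmas

### C.1 Proof of Lemma 4

Condition on the earlier phases and on the played features of phase $\ell$. For fixed $v$, the error $\langle v,\widehat\beta_\ell-\beta\rangle$ is the sum of a bias of size at most $\|\beta\|\|v\|_{U_\ell^{-1}}$ and a $\|v\|_{U_\ell^{-1}}$-sub-Gaussian variable.

Let $X$ be a fresh context. There are at most $L$ phases, so a union bound gives an event of probability at least $1-CT^{-6}$ on which, for all arms and completed phases,
$$|\langle\phi_i,\widehat\beta_\ell-\beta\rangle|\le\kappa\|\phi_i\|_{U_\ell^{-1}},\qquad|\langle\phi_i,\beta\rangle|\le\kappa.$$
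On this event an optimal arm for $X$ is never removed. The complement contributes at most $CT^{-3}$ to any expected gap, by Cauchy–Schwarz. This proves the second claim.

On the same event, each arm of $M_{\ell+1}(X)$ has gap at most
$$4\kappa\max_{i\in M_\ell(X)}\min\{1,\|\phi_i\|_{U_\ell^{-1}}\}.$$
Let $\phi$ be the feature of a uniform arm of $M_\ell(X)$, and put $s=\|\phi\|^2_{U_\ell^{-1}}$. Then
$$\min\{1,s\}\le\frac{2s}{1+s}=2\phi^\top(U_\ell+\phi\phi^\top)^{-1}\phi.$$
Given $M_\ell$, the vector $\phi$ is exchangeable with the $2^\ell$ features of phase $\ell$. Their quadratic forms in $(U_\ell+\phi\phi^\top)^{-1}$ sum to at most $D$. Hence $\mathbb E\min\{1,s\}\le2D/2^\ell$.

Taking a maximum over the menu costs a factor of at most $K$. By Jensen's inequality, each round of phase $\ell+1$ has expected regret at most $C\sqrt{LD/2^\ell}$. Summing over phases gives $C\sqrt{LDt}$. The bound $Ct$ always holds. ∎

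### C.2 Proof of Lemma 5

We construct an estimator that succeeds with probability at least $3/4$. It uses $N_0=\lceil CL^2D/\epsilon^2\rceil$ contexts and $100n_0$ rewards, where $n_0=\lceil CL\sqrt D/\epsilon^3\rceil$. The median of $16L$ independent copies then fails with probability at most $e^{-2L}\le T^{-2}$.

Let $(\phi,y)$ be the feature and reward from one play of $M$. Put
$$\Lambda=\mathbb E\phi\phi^\top,\qquad H=\Lambda+\epsilon^2I.$$
For unit $v$, both $y$ and $\langle\phi,v\rangle$ have sub-Gaussian norm at most $C$. Split according to whether $y^2\le CL$, and apply Cauchy–Schwarz on the complement. Since $\epsilon\ge1/T$, this gives
$$\mathbb E[\langle\phi,\beta\rangle^2\phi\phi^\top]\preceq\mathbb E[y^2\phi\phi^\top]\preceq CL\Lambda+CT^{-2}I\preceq CLH.\tag{5}$$

*1. Using the unlabeled contexts.* Draw a uniform menu arm for each unlabeled context. Let $\widehat\Lambda$ be the empirical second moment of the resulting features, and set
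$$\widehat H=\widehat\Lambda+\epsilon^2I,\qquad\widetilde\beta=\widehat H^{-1}\Lambda\beta.$$
Let $\overline V(b)$ be the empirical version of $V_M(b)$. We claim that for a constant $R$, with probability at least $0.9$,
$$\widehat H\succeq H/4,\quad\|\widetilde\beta\|\le R,\quad|V_M(\widetilde\beta)-V_M(\beta)|\le C\epsilon,\quad\sup_{\|b\|\le R}|\overline V(b)-V_M(b)|\le C\epsilon.\tag{6}$$

For the first claim, let $\bar\phi=\phi\,\mathbf 1\{\|\phi\|^2\le CDL\}$ and $\bar H=\mathbb E\bar\phi\bar\phi^\top+\epsilon^2I$. For large $C$, coordinatewise tail bounds and Cauchy–Schwarz give $\bar H\succeq H-\epsilon^2I/2\succeq H/2$. The matrices
$$\bar H^{-1/2}(\bar\phi\bar\phi^\top+\epsilon^2I)\bar H^{-1/2}$$
are positive semidefinite, have mean $I$, and have norm at most $s=CDL/\epsilon^2$. The matrix Chernoff bound [20] states that an average of $N_0$ independent such matrices dominates $I/2$ except with probability $De^{-N_0/(8s)}$. This is at most $0.01$ by the choice of $N_0$, and it gives $\widehat H\succeq\bar H/2\succeq H/4$.

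Next, $\widetilde\beta-\beta=\widehat H^{-1}g$, where $g=(\Lambda-\widehat\Lambda)\beta-\epsilon^2\beta$. By (5),
$$\mathbb E\|g\|_{H^{-1}}^2\le CLD/N_0+\epsilon^2\|\beta\|^2\le C\epsilon^2.$$
When $\widehat H\succeq H/4$, we have $\|\widetilde\beta-\beta\|_H\le4\|g\|_{H^{-1}}$. By Markov's inequality this is at most $C\epsilon$, except with probability $0.01$. The second claim follows from $H\succeq\epsilon^2I$. The third follows from
$$|V_M(\widetilde\beta)-V_M(\beta)|\le K\|\widetilde\beta-\beta\|_\Lambda.$$

For the last claim, use the vector contraction inequality [17]. For $1$-Lipschitz functions $\chi_t:\mathbb R^K\to\mathbb R$ and independent random signs, it gives
$$\mathbb E\sup_{\|b\|\le R}\sum_t\sigma_t\chi_t\big((\langle\phi_{i,t},b\rangle)_i\big)\le\sqrt2\,\mathbb E\sup_{\|b\|\le R}\sum_{t,i}\sigma_{t,i}\langle\phi_{i,t},b\rangle\le R\sqrt{2N_0KD}.$$
Apply this to plus and minus the maximum over $M(X_t)$. By symmetrization, the expected supremum in (6) is at most $C\sqrt{D/N_0}\le C\epsilon$. Markov's inequality completes the proof of (6).

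From now on, condition on unlabeled data that satisfy (6).

*2. Unbiased estimation of polynomials.* For a smooth $F:\mathbb R^D\to\mathbb R$ and a matrix $\Gamma\succeq0$, define
$$Q_\Gamma(F,b)=\sum_{j\ge1}\frac1{j!}\big\langle\nabla^jF(b),\Gamma^{\otimes j}\nabla^jF(b)\big\rangle.$$
This is nondecreasing in $\Gamma$ for the semidefinite order, and its square root is a seminorm in $F$.

The labeled rounds give i.i.d. vectors $\xi_t=\widehat H^{-1}\phi_ty_t$ with mean $\widetilde\beta$. By (5) and (6), there is a constant $C_2$ such that
$$\Gamma_0:=\frac{\mathbb E\xi_t\xi_t^\top}{n_0}\ \preceq\ \widehat\Gamma:=\frac{C_2L}{n_0}\widehat H^{-1}\ \preceq\ \Gamma:=\frac{4C_2L}{n_0}H^{-1}.\tag{7}$$

Draw $P\sim\operatorname{Poisson}(n_0)$ independently. For a polynomial $F$, define
$$\Pi(u)=\prod_{t\le P}\big(1+\langle u,\xi_t\rangle/n_0\big),\qquad\widehat F=F(\partial_u)\Pi(u)\big|_{u=0}.$$
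The Poisson generating function gives
$$\mathbb E\Pi(u)=e^{\langle u,\widetilde\beta\rangle},\qquad\mathbb E\,\Pi(u)\Pi(u')=e^{\langle u+u',\widetilde\beta\rangle+u^\top\Gamma_0u'}.$$
These expectations remain finite when all coordinates are replaced by their absolute values, so we may compare power-series coefficients. Expand $e^{u^\top\Gamma_0u'}$ and use $F(\partial_u)[u^{\otimes j}e^{\langle u,b\rangle}]_{u=0}=\nabla^jF(b)$. We obtain
$$\mathbb E\widehat F=F(\widetilde\beta),\qquad\operatorname{Var}\widehat F=Q_{\Gamma_0}(F,\widetilde\beta).\tag{8}$$

*3. A polynomial with small bias and variance exists.* We show that for a constant $C_3$, some polynomial $F$ with rational coefficients satisfies
$$|F(b)-V_M(b)|\le C_3\epsilon,\qquad Q_\Gamma(F,b)\le C_3\epsilon^2\qquad\text{for all }\|b\|\le R.\tag{9}$$

Set
$$r(X)=\sum_{i\in M(X)}\|\Gamma\phi_i\|>0,\qquad h(X)=\epsilon+r(X)/\epsilon.$$
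We have $\operatorname{tr}(H^{-1}\Lambda H^{-1})\le D/\epsilon^2$. Therefore, for a large enough constant in $n_0$,
$$\mathbb Er\le K\sqrt{\operatorname{tr}(\Gamma\Lambda\Gamma)}\le\frac{4KC_2L\sqrt D}{n_0\epsilon}\le\epsilon^2,\qquad\mathbb Eh\le2\epsilon.$$

Let $k$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first moment and is entire of exponential type $1$. Bernstein's inequality [4, Chapter 11] states that $\|g'\|_1\le\|g\|_1$ for every integrable entire function $g$ of exponential type at most $1$. Hence $\|k^{(j)}\|_1\le1$ for all $j$.

With $\zeta_i$ drawn independently from $k$, define
$$\psi_X(v)=\mathbb E_\zeta\max_{i\in M(X)}\big(v_i+h(X)\zeta_i\big),\qquad F_*(b)=\mathbb E_X\,\psi_X\big((\langle\phi_i,b\rangle)_{i\in M(X)}\big).$$
Then $|F_*-V_M|\le C\,\mathbb Eh\le C\epsilon$.

Every partial derivative of $\psi_X$ of order $j\ge1$ has absolute value at most $h(X)^{1-j}$. To see this, place one derivative on the maximum, whose partial derivatives are bounded by $1$, and place the other $j-1$ on the kernel.

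Let $X'$ be an independent copy of $X$, and put
$$Z=\sum_{i\in M(X)}\ \sum_{i'\in M(X')}|\phi_i^\top\Gamma\phi'_{i'}|.$$
The chain rule, the derivative bound and the inequality $h(X)h(X')\ge r(X)$ give
$$Q_\Gamma(F_*,b)\le\sum_{j\ge1}\frac{\mathbb E\big[(h(X)h(X'))^{1-j}Z^j\big]}{j!}\le\mathbb E\big[r(X)\big(e^{Z/r(X)}-1\big)\big].$$
Given $X$, the variable $Z/r(X)$ is at most a convex combination of variables $\sum_{i'\le K}|\langle v,\phi'_{i'}\rangle|$ with $\|v\|=1$. Its sub-Gaussian norm is therefore at most $C$. It follows that $Q_\Gamma(F_*,b)\le C\,\mathbb Er\le C\epsilon^2$.

It remains to replace $F_*$ by a polynomial. Let $a=\epsilon\|\Gamma^{-1}\|_{\rm op}$. Then $\sum_{i\in M(X)}\|\phi_i\|\le a\,h(X)$, so $\|\nabla^jF_*\|_{\rm F}\le2a^j$ everywhere for $j\ge1$. The same domination justifies differentiating under the expectation above.

The degree-$p$ Taylor polynomial $F_p$ of $F_*$ at zero thus satisfies, for every $j\ge0$,
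$$\sup_{\|b\|\le R}\|\nabla^j(F_*-F_p)(b)\|_{\rm F}\le2a^j\sum_{l\ge0,\ l>p-j}\frac{(aR)^l}{l!}.$$
The right side tends to zero for each $j$ and is at most $2a^je^{aR}$. By dominated convergence, both $|F_*-F_p|$ and $Q_\Gamma(F_*-F_p,\cdot)$ tend to zero uniformly on the ball. Taking $p$ large and perturbing the coefficients to rationals proves (9).

*4. The estimator.* The polynomial in step 3 depends on the unknown context distribution, but a suitable substitute can be chosen from the data. Fix an enumeration of the rational polynomials, and take the first $F$ with
$$\sup_{\|b\|\le R}|F(b)-\overline V(b)|\le C_4\epsilon,\qquad\sup_{\|b\|\le R}Q_{\widehat\Gamma}(F,b)\le C_4\epsilon^2.$$
This choice depends only on the unlabeled data. For a large enough constant $C_4$, such an $F$ exists by (6), (7) and (9).

Output $\widehat F$, or zero if no such $F$ exists or if $P>100n_0$. The last event has probability at most $0.01$.

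By (7), (8) and Chebyshev's inequality, $|\widehat F-F(\widetilde\beta)|\le10\sqrt{C_4}\,\epsilon$ except with probability $0.01$. By (6) and the choice of $F$, we have $|F(\widetilde\beta)-V_M(\beta)|\le C\epsilon$. The total failure probability is at most $0.12<1/4$, as required. ∎
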